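# Alternating nonnegative least squares need not converge: cycles, unbounded iterates and simulation of threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating nonnegative least squares (ANLS) is the two-block Gauss–Seidel method for the nonnegative matrix factorization. Its limit points are known to be stationary. We show, on specially constructed data, that neither their existence nor their uniqueness can be guaranteed. First, we give a $7\times7$ matrix, factorized at its nonnegative rank, for which all subproblems are strongly convex, the iterates are bounded and the error tends to zero linearly, while the factors oscillate between two exact factorizations that differ even after scaling and permutation. Second, we give a $3\times3$ matrix of rank two for which the iterates with three components have no limit point. Third, we prove that ANLS can reproduce every tie-free orbit of a threshold network with integer weights. Each behaviour occurs for an open set of starting points. As a consequence, deciding whether ANLS converges from given rational data is PSPACE-hard.

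*Keywords:* alternating algorithms, nonlinear Gauss–Seidel method, nonnegative matrix factorization, counterexamples, threshold networks

## 1. Introduction

Given a nonnegative matrix $V\in\mathbb R^{n\times p}$ and an integer $r$, the nonnegative matrix factorization (NMF) problem is

$$\min_{W\in\mathbb R_+^{n\times r},\ H\in\mathbb R_+^{r\times p}} f(W,H)=\tfrac12\|WH-V\|^2. \tag{1.1}$$

The ANLS method [9, 10, 12] starts from $H^{(0)}\ge0$ and computes

$$W^{(k+1)}\in\arg\min_{W\ge0}f(W,H^{(k)}),\qquad H^{(k+1)}\in\arg\min_{H\ge0}f(W^{(k+1)},H). \tag{1.2}$$

With three blocks, Gauss–Seidel iterations may cycle around nonstationary points, as Powell showed [13]. With two blocks, Grippo and Sciandrone [7] proved that all limit points are stationary, and Bonettini [4] extended this to inexactly solved subproblems. These theorems are the usual justification of (1.2). They do not say whether a limit point exists, a gap noted in [10], or whether the method settles on one factorization. The latter question matters because applications interpret the individual factors.

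Convergence of a whole bounded sequence has been obtained from the Kurdyka–Łojasiewicz inequality for proximal and linearized variants [1, 3], for a bounded number of inner gradient steps [5], and for subproblems that are *uniformly* strongly convex [18]. None of these results covers (1.2) in general. In the other direction, Bolte and Pauwels [2] built a smooth convex function on which two-block minimization does not converge. Their construction interpolates infinitely many prescribed level sets, whereas in (1.1) only the entries of $V$ can be chosen.

We answer both questions negatively. Our first example is

$$V=\begin{pmatrix}1&1&1&0&0&0&0\\1&2&3&0&0&0&0\\0&0&0&1&1&0&0\\0&0&0&0&0&1&1\\0&0&0&1&0&1&0\\0&0&0&0&1&0&1\\3\delta&5\delta&7\delta&\delta&\delta&\delta&\delta\end{pmatrix},\qquad r=6, \tag{1.3}$$

with $\delta>0$ small. From an open set of starting points, the iterates are uniquely defined and oscillate between two inequivalent global minimizers. A second example, in which $r$ exceeds the nonnegative rank by one, has no limit point.

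The mechanism in (1.3) is as follows. The vector $(1,1,1,1)$ in the last row is the sum of either of two pairs of basis vectors. The $H$ step adapts the pair in use to a small positive residual in the third column. Once the other coefficients are refitted, that residual changes sign, and the $W$ step prefers the unused pair. The advantage tends to zero, but an exact solver responds with a jump of fixed length.

We prove a general form of this mechanism and deduce that ANLS can carry out any polynomial-space computation while its error tends to zero linearly. The hardness and universality results of Vavasis [17] and Shitov [16] concern the solutions of (1.1). Ours concerns the iteration, and is closer in spirit to the work of Roughgarden and Wang [14] on the $k$-means method.

Section 2 fixes the notation and analyzes a small auxiliary problem. Section 3 embeds a discrete selection scheme in the ANLS iteration. The two counterexamples are in Section 4, the application to threshold networks is in Section 5, and Section 6 concludes.

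## 2. Definitions and preliminary results

Vectors are rows unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for a coordinate vector and $x_+$ for the positive part of $x$.

Two pairs $(W,H)$ are *equivalent* if they have the same rank-one terms $W_{:,j}H_{j,:}$ up to order. A sequence with two inequivalent limit points cannot be made convergent by rescaling and permuting its components.

The *nonnegative rank* $\operatorname{rank}_+V$ is the least $r$ for which (1.1) has value zero. For a block triangular matrix it is at least the sum of the nonnegative ranks of the diagonal blocks, since no rank-one term of an exact factorization can meet two of them.

We allow errors in the subproblems. The exact method (1.2) is the case $\vartheta_k=0$ of the following scheme.

> **Algorithm ANLS**
>
> Choose $H^{(0)}\ge0$ and tolerances $\vartheta_k\ge0$.
>
> FOR $k=0,1,2,\dots$
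> 1. Compute $W^{(k+1)}\ge0$ within distance $\vartheta_k$ of a nonnegative minimizer of $f(\cdot,H^{(k)})$.
> 2. Compute $H^{(k+1)}\ge0$ within distance $\vartheta_k$ of a nonnegative minimizer of $f(W^{(k+1)},\cdot)$.

The first subproblem separates by rows and the second by columns. If $T$ is positive diagonal, replacing $H$ by $TH$ replaces the next exact iterates $W^+,H^+$ by $W^+T^{-1},TH^+$.

We use a standard perturbation bound.

**PROPOSITION 2.1** Let $\varphi$ be a quadratic function with Hessian at least $\mu I$, $\mu>0$, and let $\bar x$ minimize it on the nonnegative orthant. If $x$ minimizes a differentiable function $\psi$ on the orthant, then
$$\|x-\bar x\|\le\|\nabla\psi(x)-\nabla\varphi(x)\|/\mu .$$

*Proof.* The optimality conditions at $\bar x$ and $x$ give
$$\mu\|x-\bar x\|^2\le\langle\nabla\varphi(x)-\nabla\varphi(\bar x),x-\bar x\rangle\le\langle\nabla\varphi(x)-\nabla\psi(x),x-\bar x\rangle.\qquad\square$$

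**Convention on constants.** A number $\Gamma\ge2$, specified in Section 3, bounds the data. The symbol $O(\alpha)$ denotes a quantity of norm at most $\Gamma^c\alpha$, where $c$ is an absolute constant. The small parameters satisfy

$$0<\delta\le\Gamma^{-c_0},\qquad 0<\sigma\le\delta^{16},\qquad \varepsilon=\sigma^{5/4}, \tag{2.1}$$

where $c_0$ is a sufficiently large absolute constant. In particular, $\varepsilon\le\delta^4\sigma$ and $\sigma^2\le\delta^{12}\varepsilon$.

All our examples contain the same auxiliary block. For $1\le s\le\Gamma$, put $t=1+s^2$ and

$$D=\begin{pmatrix}d_1\\d_2\end{pmatrix}=\begin{pmatrix}1&1&s\\s&2s&2s^2+1\end{pmatrix}=A^\circ B^\circ,\qquad A^\circ=\begin{pmatrix}1&0\\s&1\end{pmatrix},\quad B^\circ=\begin{pmatrix}1&1&s\\0&s&t\end{pmatrix}.$$

Define also

$$B(\sigma)=B^\circ-\sigma\begin{pmatrix}s&0&0\\0&t&ts\end{pmatrix},\qquad \nu=(1,-t,s),\qquad \pi=\frac{\nu}{t(t+1)},\qquad \lambda=1-\frac{s^2}{t^2}-\frac1{t+1}.$$

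The number $\lambda$ equals $5/12$ for $s=1$ and increases to $1$ as $s\to\infty$. For $-1\le\gamma\le1/2$, let $v_\gamma=d_1+(s-\gamma)d_2$.

The next result describes one iteration on $D$, and its effect on an additional row $v_\gamma$ that takes no part in the $H$ step.

**PROPOSITION 2.2** Let $B\ge0$ satisfy $\|B-B(\sigma)\|\le\delta\sigma$, and set
$$\bar A=\arg\min_{A\ge0}\|D-AB\|,\quad \bar B=\arg\min_{B'\ge0}\|D-\bar AB'\|,\quad \omega_\gamma=\arg\min_{\omega\ge0}\|v_\gamma-\omega B\|.$$
Then:

(i) $\bar A=A^\circ+O(\sigma)$, and the two rows of $D-\bar AB$ are $s\sigma(e_1-d_1/(t+1))+O(\delta\sigma)$ and $-\sigma\pi+O(\delta\sigma)$;

(ii) $\omega_\gamma=(1,s-\gamma)A^\circ+O(\sigma)$ and $v_\gamma-\omega_\gamma B=\gamma\sigma\pi+O(\delta\sigma)$;

(iii) $\bar B=TB(\sigma^+)+O(\sigma^2)$ for some $\sigma^+=(\lambda+O(\delta))\sigma$ and some diagonal $T=I+O(\sigma)$;

(iv) $v_\gamma-\omega_\gamma\bar B=\sigma\,(\lambda\gamma-s^3/t,\ 0,\ s^2/t)+O(\delta\sigma)$.

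*Proof.* Put $u=(s/t)(s,0,-1)$. The vectors $d_1,u,\pi$ are mutually orthogonal, the first two span the row space of $D$, and
$$e_1=d_1/(t+1)+u+\pi .$$
For $v=\alpha d_1+\beta d_2$ with $\alpha,\beta=O(1)$, direct calculation gives
$$v-(\alpha,\beta)A^\circ B=\sigma[(\alpha s-\beta)e_1+\beta t\,d_1]+O(\delta\sigma).$$
Let $\omega(v)$ be the unconstrained least squares coefficients of $v$ on the rows of $B$. Since $B=B^\circ+O(\sigma)$, splitting the right-hand side along the row space of $D$ and its normal yields

$$\begin{aligned}v-\omega(v)B&=\sigma(\alpha s-\beta)\pi+O(\delta\sigma),\\ \omega(v)B^\circ&=v+\sigma[(\alpha s-\beta)(e_1-\pi)+\beta t\,d_1]+O(\delta\sigma).\end{aligned} \tag{2.2}$$

The vectors $\omega(d_2)$ and $\omega(v_\gamma)$ are positive. They are therefore the second row of $\bar A$ and $\omega_\gamma$, respectively.

The projection of $d_1$ on the first row of $B$ has coefficient $1+s\sigma/(t+1)+O(\delta\sigma)$ and residual $s\sigma(u+\pi)+O(\delta\sigma)$. The inner product of this residual with the second row of $B$ is $-s^2\sigma+O(\delta\sigma)<0$. Hence this projection solves the constrained problem, and $\bar A_{12}=0$. This proves (i) and (ii).

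The first column of $\bar A$ is
$$(1,s)^T+\sigma\big(s/(t+1),\ s^2+\pi_1\big)^T+O(\delta\sigma).$$
Projecting the first column $(1,s)^T$ of $D$ on it leaves the residual
$$c=\frac{\sigma}{t}\Big(s^2+\pi_1-\frac{s^2}{t+1}\Big)(s,-1)^T+O(\delta\sigma)=\lambda\sigma(s,-1)^T+O(\delta\sigma).$$
Set $\sigma^+=-c_2$. Orthogonality to the first column of $\bar A$ gives $c_1=s\sigma^++O(\sigma^2)$. Since $\bar A_{22}c_2<0$, the projection again solves the constrained problem, and $\bar B_{21}=0$. The other two columns of $D$ are fitted exactly with positive coefficients. Thus $\bar A\bar B=D-ce_1$, and the rows of $\bar B$ satisfy
$$\bar A_{11}\bar B_1=d_1-c_1e_1,\qquad \bar A_{22}\bar B_2=d_2-c_2e_1-\frac{s-c_2}{1-c_1}(d_1-c_1e_1).$$
The fraction equals $s+t\sigma^++O(\sigma^2)$, which proves (iii).

Finally, write $\omega_\gamma=(1,s-\gamma)\bar A+\zeta$, where $\zeta$ is $\omega(d_1)$ minus the first row of $\bar A$. By (2.2), $\zeta B^\circ=s\sigma u+O(\delta\sigma)$. Therefore
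$$v_\gamma-\omega_\gamma\bar B=(1,s-\gamma)c\,e_1-\zeta\bar B=\lambda\gamma\sigma e_1-s\sigma u+O(\delta\sigma),$$
which is (iv). $\square$

For $\gamma=-1$, the third entry of the residual is negative in (ii) and positive in (iv). This is the sign change described in the introduction.

## 3. A selection scheme embedded in the Gauss–Seidel iteration

Let $G$ be a nonnegative matrix with rows $g_1,\dots,g_q$, $q\ge2$, such that **no row has its support contained in that of another**. For $i=1,\dots,N$, fix a sign $\chi_i\in\{-1,1\}$ and a vector $y_i$ in the cone generated by these rows. The representations of $y_i$ form the polytope
$$P_i=\{w\in\mathbb R_+^q:\ wG=y_i\}.$$
Starting from vertices $x_i^{(0)}$ of $P_i$, consider the *selection scheme*

$$z^{(k)}=\sum_{i=1}^Nx_i^{(k)},\qquad x_i^{(k+1)}=\arg\max_{w\in P_i}\ \chi_i\langle z^{(k)},w\rangle. \tag{3.1}$$

An orbit is *strict* if all these maximizers are unique. We fix a strict orbit and write $X^{(k)}$ for the matrix with rows $x_i^{(k)}$.

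Two constants are associated with these data. First, given $l$ and $\Lambda\in\mathbb R^q_+$ with $\Lambda_l=0$, let $\xi$ be the component of $\Lambda G$ orthogonal to $g_l$. Split it as $\xi=\xi_{\rm in}+\xi_{\rm out}$, on and off the support of $g_l$. Then $\xi_{\rm out}\ge0$. By the support assumption, $\|\xi_{\rm out}\|$ is at least $\max_j\Lambda_j$ times the smallest positive entry of $G$. Hence there is $\theta<1$ such that

$$\|\xi_{\rm in}\|^2\le\theta\|\xi\|^2\quad\text{for all such } l,\Lambda. \tag{3.2}$$

We choose $s\ge1$ so that $\theta<\lambda^{5/4}$.

Second, for all sufficiently large $\Gamma$,

$$\chi_i\langle z^{(k)},x_i^{(k+1)}-w\rangle\ge\frac1\Gamma\|x_i^{(k+1)}-w\|-\Gamma\|wG-y_i\|\quad\text{for all } w\ge0,\ i,\ k. \tag{3.3}$$

Indeed, the orbit takes finitely many values, so strictness gives (3.3) at the vertices of $P_i$, and convexity extends it to $P_i$. Hoffman's bound [8], $\operatorname{dist}(w,P_i)\le C\|wG-y_i\|$ for $w\ge0$, then gives it on the orthant.

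We take $\Gamma$ to satisfy (3.3) and to bound the dimensions, $s$, the entries of $G$ and of the $y_i$, the reciprocals of the positive entries of $G$, and $1/(\lambda^{5/4}-\theta)$.

Put $\gamma_i=1/2$ if $\chi_i=1$, and $\gamma_i=-1$ if $\chi_i=-1$. Let $U$, $Y$ and $\Omega^\circ$ have rows $v_{\gamma_i}$, $y_i$ and $(1,s-\gamma_i)A^\circ$. Set $r=q+2$ and

$$V=\begin{pmatrix}D&0\\0&G\\\delta U&\delta Y\end{pmatrix},\qquad W(X)=\begin{pmatrix}A^\circ&0\\0&I\\\delta\Omega^\circ&\delta X\end{pmatrix},\qquad H^\circ=\begin{pmatrix}B^\circ&0\\0&G\end{pmatrix}. \tag{3.4}$$

Then $W(X^{(k)})H^\circ=V$ for every $k$. The rows of $H^\circ$ are pairwise nonproportional, so different matrices $X$ give inequivalent factorizations.

Let $\kappa=s^2/(t\lambda)$. We denote by $\mathcal R(\sigma,z)$ the set of nonnegative matrices $H=\begin{pmatrix}B&K\\E&F\end{pmatrix}$, partitioned like $H^\circ$, such that

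$$\|B-B(\sigma)\|\le\delta\sigma,\qquad \|E-\kappa\delta^2\sigma z^Te_3\|\le\delta^{5/2}\sigma,\qquad \|K\|\le\varepsilon,\qquad \max_l\|F_l-g_l\|\le\varepsilon. \tag{3.5}$$

Here $F_l$ is the $l$th row of $F$. For $z\ge0$, this set has nonempty interior. The small block $E$ stores the vector $z$, and we show that one iteration updates it according to (3.1).

### 3.1 *The $W$ subproblem*

**PROPOSITION 3.1** Let $H\in\mathcal R(\sigma,z^{(k)})$. Every nonnegative minimizer $W$ of $f(\cdot,H)$ satisfies $f(W,H)=O(\sigma^2)$ and

$$W=\bar W+O(\sigma^2),\qquad \bar W=\begin{pmatrix}\bar A&0\\0&I+L\\\delta\Omega&\delta X\end{pmatrix}, \tag{3.6}$$

where $\bar A$ is as in Proposition 2.2 and:

(i) $L=O(\varepsilon)$, and the $l$th row of $(G-LG)_+$ lies within $\theta\varepsilon+O(\sigma^2)$ of a multiple $(1+O(\varepsilon))g_l$;

(ii) the $i$th row of $\Omega$ is $\omega_{\gamma_i}+O(\delta^2\sigma)$;

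(iii) $X\ge0$, $X=X^{(k+1)}+O(\sigma^{1/4})$ and $XG=Y+O(\varepsilon)$.

*Proof.* Remove the factor $\delta$ from the last $N$ rows of $V$ and $W$. For each row $(v,y)$ of $V$, we minimize
$$\Phi(\omega,w)=\tfrac12\|v-\omega B-wE\|^2+\tfrac12\|y-\omega K-wF\|^2,\qquad \omega,w\ge0.$$
The corresponding row of $W(X^{(k+1)})$ has residual $O(\sigma)$, so the same holds for a minimizer $(\omega,w)$. Every minimizer is $O(1)$, because the rows of $H$ are nonnegative and bounded away from zero. We treat the three kinds of rows separately.

*Rows $(d_i,0)$.* Complementarity in $w$ and nonnegativity give
$$\|wF\|^2\le\langle wF,\omega K+wF\rangle=\langle wE,d_i-\omega B-wE\rangle=O(\sigma^2)\|w\|.$$
Thus $w=O(\sigma^2)$. The gradient $\nabla_\omega\Phi$ then differs from that of $\frac12\|d_i-\omega B\|^2$ by $O(\sigma^2)$. By Proposition 2.1, $\omega$ is within $O(\sigma^2)$ of the $i$th row of $\bar A$.

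*Rows $(0,g_l)$.* Complementarity in $\omega$ gives
$$\|\omega B\|^2\le\langle\omega K,g_l-\omega K-wF\rangle=O(\sigma^2)\|\omega\|,$$
so $\omega=O(\sigma^2)$. Write $w=e_l+L_l$ and $L_l=\alpha e_l+\Lambda$, where $\Lambda\ge0$ and $\Lambda_l=0$. Since $wG-g_l=O(\sigma)$, the support assumption gives $\Lambda=O(\sigma)$, and then $\alpha=O(\sigma)$. With $\Delta=F_l-g_l$, we obtain
$$\nabla_w\Phi=(L_lG+\Delta)G^T+O(\sigma^2).$$
This gradient vanishes in coordinate $l$ and on the support of $\Lambda$.

Let $\xi=\Lambda G-\mu g_l$ be as in (3.2). Taking the inner product of the gradient with $\Lambda-\mu e_l$ gives
$$\|\xi\|^2=-\langle\Delta,\xi\rangle+O(\sigma^2)\|\Lambda\|.$$
Off the support of $g_l$, both $\Delta$ and $\xi$ are nonnegative. Hence
$$-\langle\Delta,\xi\rangle\le\varepsilon\|\xi_{\rm in}\|\le\sqrt\theta\,\varepsilon\|\xi\|.$$
Since $\Lambda=O(\|\xi\|)$, it follows that
$$\|\xi\|\le\sqrt\theta\,\varepsilon+O(\sigma^2),\qquad \|\xi_{\rm in}\|\le\theta\varepsilon+O(\sigma^2).$$
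Thus $\Lambda,\mu=O(\varepsilon)$, and the equation in coordinate $l$ gives $\alpha=O(\varepsilon)$. Finally,
$$(g_l-L_lG)_+=(1-\alpha-\mu)g_l-\xi_{\rm in},$$
which proves (i).

*Rows $(v_{\gamma_i},y_i)$.* Since $E=O(\delta^2\sigma)$ and $K=O(\varepsilon)$, Proposition 2.1 applied to $\Phi(\cdot,w)$ gives (ii). By Proposition 2.2(ii),
$$\rho:=v_{\gamma_i}-\omega B-wE=\gamma_i\sigma\pi+O(\delta\sigma).$$
Put $d=x_i^{(k+1)}-w$. This direction is feasible, so

$$\langle\rho,dE\rangle+\langle y_i-\omega K-wF,\ dF\rangle\le0. \tag{3.7}$$

Both vectors in the second product equal $dG+O(\varepsilon)$. That product is therefore at least $\frac12\|dG\|^2-O(\varepsilon^2)$. With $b=\kappa|\gamma_i|\pi_3$, for which $b$ and $1/b$ are $O(1)$, (3.5) and (3.3) give
$$\langle\rho,dE\rangle=\delta^2\sigma^2\big(b\chi_i\langle z^{(k)},d\rangle+O(\sqrt\delta)\|d\|\big)\ge b\delta^2\sigma^2\Big(\frac{\|d\|}{2\Gamma}-\Gamma\|dG\|\Big).$$
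Insert these bounds in (3.7), and use $b\Gamma\delta^2\sigma^2\|dG\|\le\frac14\|dG\|^2+O(\sigma^4)$. We obtain
$$\frac{b\delta^2\sigma^2}{2\Gamma}\|d\|+\frac14\|dG\|^2=O(\varepsilon^2).$$
Hence $dG=O(\varepsilon)$ and $d=O(\sigma^{1/2}\delta^{-2})=O(\sigma^{1/4})$, which proves (iii). $\square$

### 3.2 *The $H$ subproblem and the embedding theorem*

**PROPOSITION 3.2** Let $W=\bar W+O(\sigma^2)$, with $\bar W$ as in Proposition 3.1. Let $H^+\ge0$ be within $O(\sigma^2)$ of a nonnegative minimizer of $f(W,\cdot)$. Then $W$ has full column rank and
$$H^+\in T\,\mathcal R(\sigma^+,z^{(k+1)})$$
for some $\sigma^+=(\lambda+O(\delta))\sigma$ and some diagonal $T=I+O(\sigma)$.

*Proof.* The first $r$ rows of $W$, and those of $\bar W$, form matrices with inverses $O(1)$. By Proposition 2.1, replacing $W$ by $\bar W$ changes the minimizer by $O(\sigma^2)$. All estimates below absorb such errors, so we may assume that $H^+$ minimizes $f(\bar W,\cdot)$. Denote its blocks by $B^+,K^+,E^+,F^+$.

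For the first three columns, the trial point $(\bar B,0)$ has residual $O(\sigma)$. Hence $(B^+,E^+)=(\bar B,0)+O(\sigma)$, and
$$R:=U-\Omega B^+-XE^+=O(\sigma).$$
The two partial gradients at the minimizer are
$$\bar A^T(\bar AB^+-D)-\delta^2\Omega^TR,\qquad E^+-\delta^2X^TR+O(\sigma^2).$$
Proposition 2.1 therefore gives
$$B^+=\bar B+O(\delta^2\sigma),\qquad E^+=\delta^2(X^TR)_++O(\sigma^2).$$
By Propositions 2.2(iv) and 3.1(ii), the $i$th row of $R$ is
$$\sigma(\lambda\gamma_i-s^3/t,\ 0,\ s^2/t)+O(\delta\sigma).$$
Here $\lambda\gamma_i<1/2\le s^3/t$. Also $X\ge0$, and its rows sum to $z^{(k+1)}+O(\delta)$. With $\sigma^+$ from Proposition 2.2(iii), we conclude that
$$E^+=\kappa\delta^2\sigma^+(z^{(k+1)})^Te_3+O(\delta^3\sigma).$$

For the remaining columns, the trial point $(0,G)$ has residual $O(\varepsilon)$, because $L=O(\varepsilon)$ and $XG=Y+O(\varepsilon)$. Hence $(K^+,F^+)=(0,G)+O(\varepsilon)$. The partial gradients are
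$$\bar A^T\bar AK^++O(\delta^2\varepsilon),\qquad F^+-G+LG+O(\delta^2\varepsilon),$$
so
$$K^+=O(\delta^2\varepsilon),\qquad F^+=(G-LG)_++O(\delta^2\varepsilon).$$

Now divide the rows of $H^+$ by the factors $1+O(\sigma)$ supplied by Propositions 2.2(iii) and 3.1(i). The four quantities in (3.5), evaluated at $(\sigma^+,z^{(k+1)})$, are then at most
$$O(\delta^2\sigma),\qquad O(\delta^3\sigma),\qquad O(\delta^2\varepsilon),\qquad(\theta+O(\delta^2))\varepsilon .$$
Since $(\sigma^+)^{5/4}=(\lambda^{5/4}+O(\delta))\varepsilon$ and $\theta<\lambda^{5/4}$, all four inequalities hold. $\square$

**THEOREM 3.1** Given a strict orbit of (3.1), choose $s$ and $\Gamma$ as above, and define $V$ and $r$ by (3.4). Assume that
$$0<\delta\le\Gamma^{-c_0},\qquad 0<\sigma_0\le\delta^{16},\qquad H^{(0)}\in\mathcal R(\sigma_0,z^{(0)}),\qquad \vartheta_k\le\sigma_0^2\,25^{-k}.$$
Then, for every sequence generated by Algorithm ANLS, $f(W^{(k)},H^{(k)})\to0$ R-linearly, and there is a positive diagonal matrix $T$ such that
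$$H^{(k)}\to TH^\circ,\qquad W^{(k)}-W(X^{(k)})T^{-1}\to0 .$$

*Proof.* We show by induction that $H^{(k)}\in T_k\mathcal R(\sigma_k,z^{(k)})$, where the $T_k$ are diagonal, $T_0=I$ and
$$\tfrac15\sigma_k\le\sigma_{k+1}\le\tfrac{1+\lambda}2\sigma_k,\qquad T_{k+1}=T_k(I+O(\sigma_k)).$$
Suppose that this holds up to index $k$. Since $1-\lambda\ge1/(t+1)$, we have $\sum_{j\le k}\sigma_j=O(\sigma_0)$, and hence $T_k=I+O(\sigma_0)$. Also $\vartheta_k\le\sigma_k^2$. After rescaling by $T_k$, both solution errors are therefore $O(\sigma_k^2)$, and Propositions 3.1 and 3.2 give the induction step.

The $\sigma_k$ are summable, so $T_k$ converges to a positive diagonal matrix $T$. The two limits follow from (3.5) and Proposition 3.1. The same proposition gives $f(W^{(k+1)},H^{(k+1)})=O(\sigma_k^2)$. $\square$

**Remark 1** An exact factorization need not exist. Replace $V$ by $\operatorname{diag}(V,Z)$, where $Z\ge0$ and $\|Z\|\le\delta$, and keep the same $r$. Add to (3.5) the requirement that the new block of columns of $H$ have norm at most $\varepsilon$. This perturbs the gradients in Proposition 3.1 by $O(\varepsilon^2)$, which its estimates absorb. By complementarity, the new rows of $W$ are $O(\delta\varepsilon)$, and the new columns of $H^+$ are $O(\delta^2\varepsilon)$. The old columns of $H^+$ change by $O(\varepsilon^2)$. Thus the limits in Theorem 3.1 persist, padded with zeros, and $f\to\frac12\|Z\|^2$. In particular, one can have $r<\operatorname{rank}V$.

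## 4. Two counterexamples

The first example uses the classical $4\times4$ matrix of rank three and nonnegative rank four (see [6]).

**THEOREM 4.1** Let $V$ be the matrix (1.3), with $\delta>0$ sufficiently small, and let $r=6=\operatorname{rank}_+V$. There is a nonempty open set of positive matrices $H^{(0)}$ for which the exact method (1.2) has the following properties:

(i) every subproblem is strongly convex;

(ii) the iterates are bounded and $f(W^{(k)},H^{(k)})\to0$ R-linearly;

(iii) the even and odd iterates converge to inequivalent factorizations of $V$.

The same holds for Algorithm ANLS with $\vartheta_k\le\vartheta\,25^{-k}$, for some $\vartheta>0$.

*Proof.* The matrix has the form (3.4) with $s=1$, $N=1$, $\chi_1=-1$, $y_1=(1,1,1,1)$ and
$$G=\begin{pmatrix}1&1&0&0\\0&0&1&1\\1&0&1&0\\0&1&0&1\end{pmatrix}.$$
It contains $\operatorname{diag}(D,G)$, so its nonnegative rank is $2+4$.

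For $l=1$, we have $\Lambda G=(\Lambda_3,\Lambda_4,\Lambda_2+\Lambda_3,\Lambda_2+\Lambda_4)$. Thus
$$\|\xi_{\rm out}\|^2\ge\Lambda_3^2+\Lambda_4^2\ge(\Lambda_3-\Lambda_4)^2=2\|\xi_{\rm in}\|^2.$$
By symmetry, (3.2) holds with $\theta=1/3$. The choice $s=1$ is admissible because $3^{-4}<(5/12)^5$.

The polytope $P_1$ is the segment joining $(1,1,0,0)$ and $(0,0,1,1)$. Scheme (3.1) alternates strictly between these endpoints. Theorem 3.1 gives (ii), (iii) and the assertion on tolerances.

For (i), the matrices $W^{(k)}$ have full column rank by Proposition 3.2. Suppose that $(\omega,w)H=0$ for some $H\in\mathcal R(\sigma,z^{(k)})$ and some real unit vector $(\omega,w)$. Then $\omega=O(\delta^2\sigma)$ and $wG=O(\varepsilon)$. Hence $w=\pm\frac12(1,1,-1,-1)+O(\varepsilon)$, and $\langle w,z^{(k)}\rangle=\pm1+O(\varepsilon)$. Since $B\nu^T=O(\sigma)$,
$$0=\langle\omega B+wE,\nu\rangle=\delta^2\sigma\big(\pm\kappa+O(\sqrt\delta)\big),$$
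a contradiction. Therefore every $H^{(k)}$ has full row rank. $\square$

**Remark 2** Any convergent inner solver meets these tolerances if it is run long enough. Thus, for NMF, neither the bound on the number of inner steps in [5] nor the uniformity of strong convexity in [18] can simply be removed from the results on convergence of the whole sequence.

We now show that the limit point theorems of [4, 7] can be vacuous for ANLS.

**THEOREM 4.2** Let $r=3$ and
$$V=\begin{pmatrix}1&1&1\\1&2&3\\5\delta/3&7\delta/3&3\delta\end{pmatrix},$$
with $\delta>0$ sufficiently small. For a nonempty open set of positive matrices $H^{(0)}$, all subproblems of (1.2) are strongly convex, $f(W^{(k)},H^{(k)})\to0$, and $\|H^{(k)}\|\ge C(3/2)^k$ for some $C>0$. In particular, the iterates have no limit point.

*Proof.* Take $s=1$ and $\gamma=1/3$, so that the last row of $V$ is $\delta v_\gamma$. Put $h^*=(0,1,4)$. Consider nonnegative matrices $H=\binom Bh$ such that

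$$\|B-B(\sigma)\|\le\delta\sigma,\qquad\langle h,\nu\rangle=2,\qquad\|h-h^*\|\le\sqrt\delta,\qquad h_1\le\delta. \tag{4.1}$$

These matrices are nonsingular, and their positive row scalings form a set with nonempty interior.

The two residuals in Proposition 2.2(i) have inner products $-5\sigma/3+O(\sqrt\delta\,\sigma)$ and $-\sigma/3+O(\sqrt\delta\,\sigma)$ with $h$. Both are negative, so the first two rows of the next $W$ are $(\bar A,0)$.

Write $v_\gamma=\omega B+wh$. Proposition 2.2(ii), with $\pi=\nu/6$, gives
$$w=\sigma/6+O(\delta\sigma),\qquad(\omega_\gamma-\omega)B=\sigma h/6-\sigma\nu/18+O(\delta\sigma).$$
Thus $(\omega,w)$ is positive. The last row of $W$ is therefore $\delta(\omega,w)$, and $W$ is nonsingular.

In the $H$ step, the new last row is $h^+=(v_\gamma-\omega B^+)_+/w$. Comparison with the trial point $(\bar B,0)$ gives $B^+=\bar B+O(\sigma)$. The last row of $V$ then contributes $O(\delta^2\sigma)$ to the gradient in $B^+$, so Proposition 2.1 gives $B^+=\bar B+O(\delta^2\sigma)$. By Proposition 2.2(iv),
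$$v_\gamma-\omega B^+=\sigma\Big(-\frac5{12},\ \frac{h_2}6+\frac19,\ \frac{h_3}6+\frac49\Big)+O(\delta\sigma).$$
Consequently,
$$h_1^+=0,\qquad h^+=\frac53\Big(\frac35h+\frac25h^*\Big)+O(\delta).$$

Divide $h^+$ by $\langle h^+,\nu\rangle/2=5/3+O(\delta)$, and rescale $B^+$ as in Proposition 2.2(iii). The result satisfies (4.1) with $\sigma^+=(5/12+O(\delta))\sigma$. By induction, the scale of the last row grows by a factor of at least $3/2$ at each iteration, while $f=O(\sigma_k^2)\to0$. $\square$

## 5. Application to threshold networks

A *threshold network* [11] is given by an integer matrix $M\in\mathbb Z^{m\times m}$ with rows $M_i$. It acts on $\{-1,1\}^m$ by

$$a_i^{(k+1)}=\operatorname{sign}\langle M_i,a^{(k)}\rangle,\qquad i=1,\dots,m. \tag{5.1}$$

An orbit is *tie-free* if none of these inner products vanishes. The matrix $M$ need not be symmetric.

### 5.1 *Description of the embedding*

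**THEOREM 5.1** For every tie-free orbit of (5.1), there are a rational matrix $V\ge0$ of size $(12m+2)\times(12m+3)$, with $\operatorname{rank}_+V=r=10m+2$, and pairwise inequivalent nonnegative factorizations
$$V=W_aH^\circ,\qquad a\in\{-1,1\}^m,$$
with the following property. For $H^{(0)}$ in a nonempty open set, every sequence (1.2) has $f(W^{(k)},H^{(k)})\to0$ R-linearly and
$$H^{(k)}\to TH^\circ,\qquad W^{(k)}-W_{a^{(k)}}T^{-1}\to0$$
for some positive diagonal matrix $T$.

*Proof.* We realize (5.1) as a selection scheme with $N=2m$ indices $j=(i,\pm)$. Set
$$\chi_j=\pm1,\qquad c_j=3M_i\pm e_i,\qquad p_j=(c_j,-c_j)_+,\qquad n_j=(-c_j,c_j)_+ .$$
The matrix $G$ has four private columns for each $j$, followed by two groups of $2m$ shared columns. It has $2m$ shared rows $(0\mid e_l\mid e_l)$. For each $j$ it also has four private rows
$$(1,1,0,0\mid n_j\mid0),\quad(0,0,1,1\mid0\mid n_j),\quad(1,0,1,0\mid p_j\mid0),\quad(0,1,0,1\mid0\mid p_j).$$
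Only the private columns of $j$ are displayed; the entries in the other private columns are zero. No support is contained in another. The block triangular structure gives $\operatorname{rank}_+G=4N+2m=10m$.

Let $y_j=(1,1,1,1\mid p_j+n_j\mid p_j+n_j)$. A representation of $y_j$ cannot use private rows of other indices. Its weights on the private rows of $j$ must be $\frac12(1+\tau_j,1+\tau_j,1-\tau_j,1-\tau_j)$ for some $\tau_j\in[-1,1]$. Its weights on the shared rows are then
$$\tfrac12(p_j+n_j)+\tfrac12\tau_j(c_j,-c_j)\ge0 .$$
Thus $P_j$ is a segment with vertices $\tau_j=\pm1$.

Every vector $p_l+n_l$ is orthogonal to every $(c_j,-c_j)$. Hence the value of $\langle z,\cdot\rangle$ at the vertex $\tau_j=1$, minus its value at the other vertex, is
$$2\tau_j+\Big\langle c_j,\sum_l\tau_lc_l\Big\rangle,$$
where the $\tau_l$ describe the current state. If $\tau_{(i,\pm)}=\pm a_i$, then $\sum_l\tau_lc_l=2a$, and this difference equals
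$$6\langle M_i,a\rangle\pm4a_i .$$
It has the sign of the nonzero integer $\langle M_i,a\rangle$. The next state is therefore $\tau_{(i,\pm)}=\pm\operatorname{sign}\langle M_i,a\rangle$.

So (3.1) has a strict orbit that reproduces (5.1). Apply Theorem 3.1 with $s$ an integer and $\delta$ rational. The matrix $V$ contains $\operatorname{diag}(D,G)$, so $\operatorname{rank}_+V=10m+2$. $\square$

For example, take a cyclic permutation matrix $M$ and $a^{(0)}=(1,-1,\dots,-1)$. Then ANLS has exactly $m$ limit points, which are pairwise inequivalent global minimizers.

### 5.2 *Hardness of predicting convergence*

**THEOREM 5.2** Given $r$ and rational nonnegative matrices $V,H^{(0)}$, it is PSPACE-hard to distinguish between the following cases:

(a) every sequence (1.2) converges;

(b) no sequence (1.2) converges, even after rescaling and permuting its components.

This holds even when $r=\operatorname{rank}_+V$ and every sequence is bounded with $f\to0$ R-linearly.

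*Proof.* Consider a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations by bits. Define the transition map so that accepting configurations are fixed, while rejecting configurations flip a spare bit forever.

This map is computed by a layered circuit of polynomial size, with identity, negation and conjunction gates. Add a node $a_0=1$ that copies itself. On the values $\pm1$, the gates are then
$$\operatorname{sign}(a),\qquad \operatorname{sign}(-a),\qquad \operatorname{sign}(a+a'-a_0),$$
and no ties occur. Identify the output layer with the input layer. Initialize that layer with the initial configuration, and the intermediate layers with the corresponding gate values. If the circuit has depth $d$, the resulting network performs one machine step every $d$ updates. Its orbit is eventually constant exactly when the machine accepts. Theorem 5.1 therefore gives (a) on acceptance and (b) on rejection.

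It remains to bound the size of the instance. The matrix $G$ is integral and of polynomial size. The argument for (3.2) permits $\theta=1-1/(1+q^2\|G\|^2)$, so an integer $s$ of polynomial size gives $\lambda^{5/4}\ge(1+\theta)/2$. By Cramer's rule, the vertices of the $P_j$ have polynomial bit length, and the Hoffman constants are at most exponential in a polynomial (see [15, Chapter 10]). Thus $\Gamma=2^\ell$ is admissible for a fixed polynomial $\ell$ in the input length.

Take $c_0$ integral, $\delta=\Gamma^{-c_0}$, $\sigma_0=\delta^{16}$ and
$$H^{(0)}=\begin{pmatrix}B(\sigma_0)&0\\\kappa\delta^2\sigma_0(z^{(0)})^Te_3&G\end{pmatrix}.$$
These data are rational, can be computed in polynomial time, and satisfy the assumptions of Theorem 3.1. $\square$

## 6. Conclusions and perspectives

For the standard NMF problem, stationarity of the limit points of ANLS cannot be strengthened to their existence or to their uniqueness. Both can fail for open sets of starting points, with uniquely solvable subproblems and an error that tends to zero. Along bounded runs, the factors can follow any tie-free orbit of a threshold network.

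Our matrices are specially constructed, and we make no claim about generic data. In the examples the limiting product has rank smaller than $r$, and the unbounded example has a component that vanishes in the limit. Two questions remain: what is the smallest $r$ for which uniquely defined, bounded iterates can have inequivalent limit points, and can the factors be unbounded while every rank-one term stays away from zero?

## References

[1] H. Attouch, J. Bolte, P. Redont and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.*, 35:438–457, 2010.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195:553–603, 2022.

[3] J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

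[4] S. Bonettini. Inexact block coordinate descent methods with application to non-negative matrix factorization. *IMA J. Numer. Anal.*, 31:1431–1452, 2011.

[5] S. Bonettini, M. Prato and S. Rebegoldi. A block coordinate variable metric linesearch based proximal gradient method. *Comput. Optim. Appl.*, 71:5–52, 2018.

[6] J. E. Cohen and U. G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 190:149–168, 1993.

[7] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Oper. Res. Lett.*, 26:127–136, 2000.

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[9] H. Kim and H. Park. Nonnegative matrix factorization based on alternating nonnegativity constrained least squares and active set method. *SIAM J. Matrix Anal. Appl.*, 30:713–730, 2008.

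[10] C.-J. Lin. Projected gradient methods for nonnegative matrix factorization. *Neural Comput.*, 19:2756–2779, 2007.

[11] W. S. McCulloch and W. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.*, 5:115–133, 1943.

[12] P. Paatero and U. Tapper. Positive matrix factorization: a non-negative factor model with optimal utilization of error estimates of data values. *Environmetrics*, 5:111–126, 1994.

[13] M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.*, 4:193–201, 1973.

[14] T. Roughgarden and J. R. Wang. The complexity of the $k$-means method. In *Proceedings of the 24th European Symposium on Algorithms*, 2016.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[16] Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

[17] S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 20:1364–1377, 2009.

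[18] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.*, 6:1758–1789, 2013.
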